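\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\ELE}{\mathrm{ELE}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Minimax Region Localization and Detection Delay\\ for Spatio-Temporal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensity of a spatio-temporal point process changes at an unknown time on an unknown region $\Omega$, and we must raise an alarm and report the region. Zhou, Xie and Zhu recently stated a first-order delay bound for this problem, together with a lower bound on the Jaccard index that stays away from one. We determine the optimal rates for both quantities, for a class of processes that includes Poisson and Hawkes models. A penalized CUSUM scan with average run length at least $e^\gamma$ has first-order optimal delay and Jaccard index tending to one for every region of positive area, uniformly in the change time. For regions with a regular boundary, its delay is $\gamma/I(\Omega)+O(\sqrt\gamma)$, where $I(\Omega)$ is the Kullback--Leibler rate, and its expected Jaccard error is $O(\gamma^{-1/2})$. Both orders are minimax, and we obtain matching bounds for all region classes of polynomial entropy. For Poisson data we also find the price of localizing after every pre-change history. Over regions of bounded perimeter, the best Jaccard error with a feasible excess delay $m\le\gamma$ has order $\sqrt{\log\gamma/\gamma}+m^{-1/2}$.
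\end{abstract}

\section{Introduction}

A sequential change detector monitors a data stream and tries to stop soon after its law changes, while rarely stopping before. When the data are events with a time and a place, such as earthquakes or fire ignitions, the change is often confined to part of the map. The alarm should then come with an estimate of that part.

Zhou, Xie and Zhu \cite{zxz} formulated this task for point processes in continuous space. Their procedure sums Hyv\"arinen score differences, computed on neighborhoods $\mathcal B_\delta$ of fixed radius, and maximizes the sum over start times and regions. For exact score models, Theorem~1 of \cite{zxz} states a delay bound that is linear in the threshold $\gamma$, and the following bound on the Jaccard index of the reported region:
\begin{equation}\label{eq:old}
\lim_{\gamma\to\infty}J(\hat\Omega,\Omega)\ge\min\Big\{\frac{|\Omega|}{|\Omega\oplus\mathcal B_\delta|},\frac{|\Omega\ominus\mathcal B_\delta|}{|\Omega|}\Big\}.
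\end{equation}
This gives neither consistency nor a rate. The accompanying false-alarm bound deteriorates exponentially with the monitoring horizon, and there is no converse.

Two difficulties stand in the way of a sharp result. ($i$) The regions form an infinite-dimensional family, and an unrestricted scan over it fits noise (Proposition~\ref{prop:old}). ($ii$) The region is estimated at a stopping time, from dependent data that may begin with an arbitrarily long pre-change stretch. Evidence gathered by chance during that stretch can point to the wrong place.

We handle the first difficulty by charging each region its description length. For the second, we show that a discounted mixture of likelihood ratios has a small mean given that no alarm has occurred, however long the procedure has run.

We make three contributions. ($i$) We prove an oracle inequality that bounds the excess delay and the Jaccard error by a single approximation index, uniformly in the change time (Theorem~\ref{thm:main}). It replaces the right side of \eqref{eq:old} by one, with a rate. ($ii$) We prove matching lower bounds for all procedures, score-based or not (Theorem~\ref{thm:minimax}). ($iii$) For Poisson data, we determine the trade-off between delay and localization when both must hold after every pre-change history (Theorem~\ref{thm:worst}).

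Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:method} describes the procedures and Section~\ref{sec:theory} states their guarantees. The appendix contains the proofs.

\section{Related Works}\label{sec:related}

Our results draw on ($i$) sequential detection and isolation, ($ii$) change detection for point processes, and ($iii$) set estimation.

\paragraph{Sequential Detection and Isolation}
We use the delay criteria of Pollak \cite{pollak} and Lorden \cite{lorden}. Lai \cite{lai} developed window-limited rules and change-of-measure lower bounds for dependent data, and we use both ideas. Isolation among finitely many alternatives goes back to Nikiforov \cite{nikiforov}. Closest to our uniform localization bound is the work of Warner and Fellouris \cite{wf}, who control misidentification uniformly in the change time when one of finitely many channels changes; see \cite{chen} for a score-based version. For independent data with a nonparametric post-change density, \cite{lv,halme} give first-order optimal rules with polynomial remainder bounds. None of these works estimates a continuous region.

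\paragraph{Change Detection for Point Processes}
Prospective space-time scans were proposed in \cite{kulldorff}, and a CUSUM for Hawkes networks in \cite{wang}. Ivanoff and Merzbach \cite{im} detect a random change set in a planar Poisson process by maximizing an expected gain. Luo et al.\ \cite{luo} bound false alarms and delay for changes in smooth Poisson intensities. To our knowledge, \eqref{eq:old} is the only earlier guarantee stated for the Jaccard index at the alarm.

\paragraph{Set Estimation}
For a fixed sample, minimax rates in symmetric difference are classical \cite{kt,mt}; recent offline results on change regions include \cite{wz,su}. Our doubled penalty and its Hellinger analysis follow Barron and Cover \cite{bc}. Penalized dyadic partitions were applied to Poisson intensities in \cite{wn}. Our converses use the entropy method of Yang and Barron \cite{yb}, the redundancy--capacity identity of universal coding \cite{mf}, and the $\chi^2$ mixture method \cite{is}.

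\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Point Process Model}

Events $x=(t,s)$ occur in $(0,\infty)\times\cS$, where $\cS=[0,1)^2$, and $\mathbb N$ is their counting measure. The $\sigma$-field $\cH_t$ records the events, and any independent randomization, up to and including time $t$. Let $\lambda_0,\lambda_1$ be positive predictable functions of the event history. Under $\P_\infty$ the conditional intensity is $\lambda_0$. Under $\P_{\tau,\Omega}$ it is $\lambda_1$ on $(\tau,\infty)\times\Omega$ and $\lambda_0$ elsewhere. All these processes are assumed nonexplosive. Put $\Delta=\log(\lambda_1/\lambda_0)$ and
\[
\ell_{u,t}(A)=\int_{(u,t]\times A}\Delta\,\d\mathbb N-\int_{(u,t]\times A}(\lambda_1-\lambda_0)\,\d x ,
\]
with $\ell_{u,t}=0$ for $t\le u$. The density of $\P_{\tau,\Omega}$ with respect to $\P_\infty$ on $\cH_t$ is $\exp\ell_{\tau,t}(\Omega)$ \cite{jacod}. The following models cover the two examples of \cite{zxz} in the subcritical case. In both, $\mu_0\ne\mu_1$ are positive.

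\begin{ex}[Poisson]\label{ex:poisson}
$\lambda_i\equiv\mu_i$.
\end{ex}

\begin{ex}[Hawkes]\label{ex:hawkes}
$\lambda_i(t,s)=\mu_i+\sum_{t_j<t}\kappa(t-t_j,s,s_j)$, where $0\le\kappa(u,s,s')\le\bar\kappa e^{-\beta u}$ for some $\beta>0$, and $\sup_{s'}\iint\kappa(u,s,s')\,\d u\,\d s<1$.
\end{ex}

\subsection{Performance Criteria}

A \emph{rule} is a stopping time $\nu>0$ together with an $\cH_\nu$-measurable region $\hat\Omega$. Its average run length (ARL) is $\E_\infty\nu$. With $J(A,\Omega)=|A\cap\Omega|/|A\cup\Omega|$, its expected detection delay and expected localization error are
\[
\EDD(\Omega)=\sup_\tau\E_{\tau,\Omega}[\nu-\tau\mid\nu>\tau],\qquad
\ELE(\Omega)=\sup_\tau\E_{\tau,\Omega}[1-J(\hat\Omega,\Omega)\mid\nu>\tau].
\]
The suprema run over $\tau\ge0$ with $\P_\infty(\nu>\tau)>0$. The \emph{worst-history} versions $\overline\EDD$ and $\overline\ELE$ condition on $\cH_\tau$ instead, and take the essential supremum over $\{\nu>\tau\}$. They are at least as large as $\EDD$ and $\ELE$.

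We fix $v_0\in(0,1/2]$ and consider true regions with $|\Omega|\ge v_0$. Since $1-J=|A\sd\Omega|/|A\cup\Omega|$,
\begin{equation}\label{eq:jac}
|A\sd\Omega|\le1-J(A,\Omega)\le\min\{|A\sd\Omega|,|\Omega|\}/|\Omega| .
\end{equation}
Let $\mathcal B_\delta(s)=\{s'\in\cS:\|s'-s\|_\infty\le\delta\}$. The dilation $\Omega\oplus\mathcal B_\delta$ consists of the $s\in\cS$ for which $\mathcal B_\delta(s)$ meets $\Omega$. The erosion $\Omega\ominus\mathcal B_\delta$ consists of those with $\mathcal B_\delta(s)\subseteq\Omega$.

\subsection{The Unpenalized Scan}

The statistic in \cite[Eq.~(6)]{zxz} is maximized over all subsets of $\cS$. If this definition is taken literally, a sharper analysis of the same statistic cannot give our results.

\begin{prop}\label{prop:old}
In Example~\ref{ex:poisson} with $\mu_1>\mu_0$, run Algorithm~1 of \cite{zxz} on an unbounded horizon, with exact scores, $\delta<1/2$, and the weight of its Corollary~1. As $\gamma\to\infty$, its ARL is $O(\gamma)$, and $J(\hat\Omega,\Omega)\to|\Omega|$ almost surely under $\P_{\tau,\Omega}$.
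\end{prop}

For $\Omega=[0.4,0.6]^2$ and $\delta=0.01$, this limit is $0.04$, while the right side of \eqref{eq:old} is $0.81$. So even \eqref{eq:old} requires some control on the complexity of the scanned regions.

\section{Methodology}\label{sec:method}

\subsection{Penalized Spatio-Temporal CUSUM}

A \emph{dictionary} is a finite family $\mathcal A$ of regions, with code lengths satisfying $\sum_{A\in\mathcal A}e^{-\len(A)}\le1$. It may depend on $\gamma$. With $w=\lceil\gamma^2\rceil$, define for $t=1,2,\dots$
\begin{equation}\label{eq:stat}
W_t=\max_{(t-w)^+\le j<t}\ \max_{A\in\mathcal A}\ \{\ell_{j,t}(A)-2\len(A)\},\qquad\nu=\inf\{t:W_t\ge\gamma\},
\end{equation}
where $j$ is an integer. The rule reports a maximizer $(\hat\tau,\hat\Omega)$ at time $\nu$.

\subsection{Exact Optimization over Quadtrees}

Our default dictionary consists of the unions of dyadic squares of side $2^{-j_\gamma}$, where $j_\gamma=\lceil\frac12\log_2\gamma\rceil$. Such a set is described by a quadtree whose nodes are labeled \emph{in}, \emph{out} or \emph{split}. Let $\len(A)$ be $\log3$ times the number of nodes in the smallest such tree. Listing the labels depth first gives a ternary prefix code, so the summability condition is Kraft's inequality.

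The inner maximum in \eqref{eq:stat} equals $\mathrm{val}(\cS)$, computed by the usual pruning recursion
\[
\mathrm{val}(Q)=-2\log3+\max\Big\{0,\ \ell_{j,t}(Q),\ \sum_{Q'\text{ child of }Q}\mathrm{val}(Q')\Big\},
\]
with the last option omitted at depth $j_\gamma$. Given the unit-time increments of $\ell$ on the finest squares, $W_t$ is thus found exactly in $O(\gamma^3)$ operations, whatever the value of $t$. In both examples the second integral in $\ell_{j,t}(Q)$ is $(\mu_1-\mu_0)(t-j)|Q|$, so no numerical integration is needed.

\subsection{Randomized Confirmation}\label{sec:confirm}

Some histories bring \eqref{eq:stat} close to a false alarm just before the change. For Poisson data we guard against them with a second stage. It has an integer parameter $n$ and parameters $\theta,\eta\in(0,1]$.

Let $\nu_1$ be the alarm time of \eqref{eq:stat}. \emph{Rounds} begin at times $u=\nu_1,\nu_1+n,\nu_1+2n,\dots$, until one of them stops. A round sets $Y_u=0$ and selects
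\[
G=G_u\in\arg\max_{A\in\mathcal A}\{\ell_{(u-n)^+,u}(A)-2\len(A)\}.
\]
At each step $t=u+1,\dots,u+n$ it does the following.
\begin{enumerate}
\item With probability $\theta^2e^{-Y_{t-1}}$, using a coin tossed at time $t$, stop and report $G$.
\item Otherwise set $Y_t=(Y_{t-1}+\theta(\xi_t-\eta))^+$, where
\[
\xi_t=\frac{\mathbb N((t-1,t]\times G^c)-\mu_0|G^c|-\mathbb N((t-1,t]\times G)+\mu_1|G|}{\mu_1-\mu_0}.
\]
\end{enumerate}
After the change, $\xi_t$ has conditional mean $|\Omega\setminus G|+|G\setminus\Omega|$. It is thus an unbiased estimate of the error of $G$, and the stopping probability decays when that error is large.

\section{Theoretical Results}\label{sec:theory}

Where \cite{zxz} assumes exact score models, we assume that $\lambda_0$ and $\lambda_1$ are known; Corollary~\ref{cor:inexact} relaxes this for $\lambda_1$. In place of a law of large numbers we use the following quantitative condition. Let $\phi=\lambda_1\Delta-\lambda_1+\lambda_0\ge0$ be the local Kullback--Leibler rate.

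\begin{ass}\label{ass}
There are $B\ge1$ and a right-continuous adapted process $V\ge1$, with $V_0=1$, such that:
\begin{enumerate}
\item[(a)] $|\Delta|\le B$ and $\phi\le B$.
\item[(b)] $\E[V_{t+u}\mid\cH_t]\le B+e^{-u/B}V_t$ for $t,u\ge0$, under $\P_\infty$ and every $\P_{\tau,\Omega}$.
\item[(c)] For each $\Omega$ there is a measurable $\iota_\Omega:\cS\to[1/B,B]$ such that, for $t\ge\tau$, $u\ge0$ and $s\in\cS$,
\[
\Big|\E_{\tau,\Omega}\Big[\int_t^{t+u}\phi(v,s)\,\d v\,\Big|\,\cH_t\Big]-u\,\iota_\Omega(s)\Big|\le B(1+\log V_t).
\]
\end{enumerate}
\end{ass}

\begin{lemma}[Examples]\label{lem:examples}
Examples~\ref{ex:poisson} and~\ref{ex:hawkes} satisfy Assumption~\ref{ass}.
\end{lemma}

Assumption~\ref{ass} is in force from now on. The information rate is $I(\Omega)=\int_\Omega\iota_\Omega$. For Poisson data it equals $|\Omega|(\mu_1\log(\mu_1/\mu_0)-\mu_1+\mu_0)$. We begin with false alarms.

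\begin{lemma}[False alarms]\label{lem:arl}
For every dictionary and every $\gamma>0$, rule \eqref{eq:stat} has $\E_\infty\nu\ge e^\gamma$.
\end{lemma}

The bound in \cite[Lemma~2]{zxz} has an additional divisor $\E_\infty2^{N(T)}$, where $N(T)$ counts all events up to the horizon. Delay and localization are both governed by the index
\[
\varepsilon_\gamma(\Omega)=\min_{A\in\mathcal A}\Big\{|A\sd\Omega|+\frac{\len(A)+\log\gamma}{\gamma}\Big\}.
\]

\begin{thm}[Delay and localization]\label{thm:main}
There are $c,C,\gamma_0>0$, depending only on $B$ and $v_0$, with the following property. If $\gamma\ge\gamma_0$ and $\varepsilon_\gamma(\Omega)\le c$, then rule \eqref{eq:stat} satisfies
\[
\EDD(\Omega)\le\frac{\gamma}{I(\Omega)}+C\gamma\,\varepsilon_\gamma(\Omega),\qquad\ELE(\Omega)\le C\,\varepsilon_\gamma(\Omega).
\]
\end{thm}

To obtain explicit rates, fix $\Lambda\ge14$ and $a\in(0,1]$. Among regions of area at least $v_0$, let
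\begin{align*}
\mathcal M&=\{\Omega:|(\Omega\oplus\mathcal B_\delta)\setminus(\Omega\ominus\mathcal B_\delta)|\le\Lambda\delta\text{ for all }\delta>0\},\\
\mathcal P_a&=\{\Omega:|\Omega\sd(\Omega+y)|\le\Lambda\|y\|_\infty^a\text{ for all }y\in\mathbb R^2\}.
\end{align*}
The class $\mathcal M$ controls the boundary layer that appears in \eqref{eq:old}. The condition in $\mathcal P_1$ is a perimeter bound, and $a<1$ allows fractal boundaries. Regions need not be connected.

\begin{cor}[Rates]\label{cor:rates}
With the quadtree dictionary, every measurable $\Omega$ of positive area has $\EDD(\Omega)\le(1+o(1))\gamma/I(\Omega)$ and $\ELE(\Omega)\to0$. Moreover, the following upper bounds hold uniformly over each class:
\[
\begin{array}{c|cc}
&\EDD(\Omega)-\gamma/I(\Omega)&\ELE(\Omega)\\\hline
\mathcal M&C\gamma^{1/2}&C\gamma^{-1/2}\\
\mathcal P_a&C\gamma(\log\gamma/\gamma)^{a/2}&C(\log\gamma/\gamma)^{a/2}
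\end{array}
\]
\end{cor}

The rule does not use $a$, $\Lambda$ or $v_0$, and it has no radius to tune. It also tolerates an inexact post-change model.

\begin{cor}[Inexact models]\label{cor:inexact}
Let $\lambda^{(1)},\dots,\lambda^{(\bar g)}$ be predictable intensities with $|\log(\lambda^{(g)}/\lambda_0)|\le B$ and $(\sqrt{\lambda^{(g)}}-\sqrt{\lambda_0})^2\ge\phi/B$. Suppose that one of them satisfies $(\sqrt{\lambda^{(g)}}-\sqrt{\lambda_1})^2\le z$ everywhere. In \eqref{eq:stat}, replace $\lambda_1$ by $\lambda^{(g)}$, maximize also over $g$, and add $\log\bar g$ to every code length. Then Lemma~\ref{lem:arl} holds, and Theorem~\ref{thm:main} holds with $\varepsilon_\gamma(\Omega)$ increased by $z+\gamma^{-1}\log\bar g$.
\end{cor}

In either example, suppose $\mu_1$ is only known to lie in a compact subset of $(0,\infty)\setminus\{\mu_0\}$. A $\gamma^{-1/2}$-net of that subset gives $z=O(1/\gamma)$ and $\bar g=O(\sqrt\gamma)$, so Corollary~\ref{cor:rates} is unchanged.

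We turn to optimality. For a class $\mathcal C$, let $M(\epsilon)$ be the largest number of its members whose pairwise symmetric differences have area at least $\epsilon$. We say that $\mathcal C$ has \emph{entropy} $(\rho,q)$, with $\rho>0$ and $q\ge0$, if $\log M(\epsilon)\asymp\epsilon^{-\rho}\log^q(1/\epsilon)$ as $\epsilon\to0$.

\begin{thm}[Minimax rates]\label{thm:minimax}
Let $\mathcal C$ have entropy $(\rho,q)$ and put $r_\gamma=(\log^q\gamma/\gamma)^{1/(1+\rho)}$. Fix $K>0$. For all large $\gamma$:
\begin{enumerate}
\item For a suitable dictionary, rule \eqref{eq:stat} has $\EDD(\Omega)\le\gamma/I(\Omega)+C\gamma r_\gamma$ and $\ELE(\Omega)\le Cr_\gamma$ on $\mathcal C$.
\item Every rule with ARL at least $e^\gamma$ has $\EDD(\Omega)\ge\gamma/I(\Omega)-C\log\gamma$ for each region $\Omega$, and
\[
\sup_{\Omega\in\mathcal C}\{\EDD(\Omega)-\gamma/I(\Omega)\}\ge c\gamma r_\gamma .
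\]
\item Every rule with $\sup_{\mathcal C}\EDD\le K\gamma$ has $\sup_{\mathcal C}\ELE\ge c_Kr_\gamma$, where $c_K>0$.
\end{enumerate}
The classes $\mathcal M$ and $\mathcal P_a$ have entropies $(1,0)$ and $(2/a-1,1)$. Hence all four orders in Corollary~\ref{cor:rates} are minimax, including the logarithms.
\end{thm}

On average over the pre-change history, then, one rule is optimal in order for both tasks. For the worst history the two tasks compete.

\begin{thm}[Worst-history trade-off]\label{thm:worst}
In Example~\ref{ex:poisson}, let $\mathcal E^*(\gamma,m)$ be the infimum of $\sup_{\mathcal P_a}\overline\ELE$ over all rules with
\[
\E_\infty\nu\ge e^\gamma\quad\text{and}\quad\overline\EDD(\Omega)\le\gamma/I(\Omega)+m\ \text{ for all }\Omega\in\mathcal P_a .
\]
Put $r_\gamma=(\log\gamma/\gamma)^{a/2}$. There is $C\ge1$ such that, uniformly over large $\gamma$ and $C\gamma r_\gamma\le m\le\gamma$,
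\[
\mathcal E^*(\gamma,m)\asymp r_\gamma+m^{-1/2}.
\]
The rule of Section~\ref{sec:confirm} attains this order with the quadtree dictionary and suitable $n\asymp\gamma$, $\theta\asymp m^{-1/2}$, $\eta\asymp\theta+r_\gamma$.
\end{thm}

By Theorem~\ref{thm:minimax}, no rule is feasible when $m<c\gamma r_\gamma$. At the smallest feasible order of $m$, regions of bounded perimeter have worst-history error of order $(\gamma\log\gamma)^{-1/4}$, against $\sqrt{\log\gamma/\gamma}$ on average. For general $a$, the two errors have the same order at that $m$ exactly when $a\le2/3$.

\section{Conclusion}

A description-length penalty gives the spatio-temporal CUSUM scan an exponential run length, first-order optimal delay and consistent localization, with minimax rates for both excess delay and Jaccard error. For Poisson data, protection against every pre-change history adds an error of order $m^{-1/2}$ at excess delay $m$.

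Several questions remain open. ($i$) Our rule uses the pre-change intensity, so it is not likelihood-free, and we do not treat error in that model. ($ii$) Example~\ref{ex:hawkes} excludes power-law kernels, and Theorem~\ref{thm:worst} covers only Poisson data. ($iii$) The rates are sharp up to constants, which we have neither optimized nor studied numerically.

\begin{thebibliography}{99}
\bibitem{zxz} W. Zhou, L. Xie, and S. Zhu, ``Score-based change-point detection and region localization for spatio-temporal point processes,'' arXiv:2602.04798, 2026.
\bibitem{pollak} M. Pollak, ``Optimal detection of a change in distribution,'' \emph{Ann. Statist.}, vol. 13, 1985.
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
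\bibitem{nikiforov} I. V. Nikiforov, ``A generalized change detection problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\bibitem{wf} A. Warner and G. Fellouris, ``Worst-case misidentification control in sequential change diagnosis using the min-CuSum,'' arXiv:2310.00693, 2023.
\bibitem{chen} W. Chen, S. Moushegian, V. Tarokh, and T. Banerjee, ``Score-based quickest change detection and fault identification for multi-stream signals,'' arXiv:2511.03967, 2025.
\bibitem{lv} Y. Liang and V. V. Veeravalli, ``Quickest change detection with post-change density estimation,'' arXiv:2311.15128, 2023.
\bibitem{halme} T. Halme, H. V. Poor, and V. Koivunen, ``Sequential change detection using mixtures of predictive distributions,'' arXiv:2606.05072, 2026.
\bibitem{kulldorff} M. Kulldorff, ``Prospective time periodic geographical disease surveillance using a scan statistic,'' \emph{J. R. Statist. Soc. A}, vol. 164, 2001.
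\bibitem{wang} H. Wang, L. Xie, Y. Xie, A. Cuozzo, and S. Mak, ``Sequential change-point detection for mutually exciting point processes over networks,'' arXiv:2102.05724, 2021.
\bibitem{im} B. G. Ivanoff and E. Merzbach, ``Optimal detection of a change-set in a spatial Poisson process,'' \emph{Ann. Appl. Probab.}, vol. 20, 2010.
\bibitem{luo} X. Luo, H. Xu, C. M. Madrid Padilla, and O. H. Madrid Padilla, ``Online change point detection for multivariate inhomogeneous Poisson processes time series,'' arXiv:2601.20192, 2026.
\bibitem{kt} A. P. Korostelev and A. B. Tsybakov, \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem{mt} E. Mammen and A. B. Tsybakov, ``Asymptotical minimax recovery of sets with smooth boundaries,'' \emph{Ann. Statist.}, vol. 23, 1995.
\bibitem{wz} B. Wang and C. Zheng, ``Optimal spatial anomaly detection,'' arXiv:2510.22330, 2025.
\bibitem{su} D. Su, Y. Chen, and T. Wang, ``Detecting change regions on spheres,'' arXiv:2603.22071, 2026.
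\bibitem{bc} A. R. Barron and T. M. Cover, ``Minimum complexity density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{wn} R. M. Willett and R. D. Nowak, ``Multiscale Poisson intensity and density estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{yb} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol. 27, 1999.
\bibitem{mf} N. Merhav and M. Feder, ``A strong version of the redundancy-capacity theorem of universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\bibitem{is} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{jacod} J. Jacod, ``Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 31, 1975.
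\bibitem{ho} A. G. Hawkes and D. Oakes, ``A cluster process representation of a self-exciting process,'' \emph{J. Appl. Probab.}, vol. 11, 1974.
\end{thebibliography}

\appendix

Positive constants $c,C$ may change from line to line. They never depend on $\gamma$, $\tau$, $\Omega$, $m$ or the rule. Except in the proof of the ARL bound, $\gamma$ is assumed large. We set
\[
C_0=2(1+e^B)^2,\qquad C_1=BC_0,\qquad n=\lfloor\gamma/(12C_1)\rfloor .
\]

\subsection{Proof of Proposition~\ref{prop:old}}

Let $b=4\delta^2$. Consider an event located in $(\delta,1-\delta)^2$, and let $y$ be the time since the previous event in its neighborhood. The exact scores are $(-\mu_ib,0,0)$ and the temporal weight is $y$. The weighted Hyv\"arinen scores are therefore $\psi_i=y\mu_i^2b^2-2\mu_ib$, and
\[
\psi_0-\psi_1=b(\mu_1-\mu_0)\{2-(\mu_0+\mu_1)by\}.
\]
This is at least $b(\mu_1-\mu_0)$ when $y\le y_*=1/((\mu_0+\mu_1)b)$.

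Event locations are almost surely distinct. So the maximizing region keeps exactly the events with a positive score difference (zeros being immaterial), and the maximizing start time discards none of them. The statistic is thus the sum of $(\psi_0-\psi_1)^+$ over all past events. The alternating steps, which start from time $0$, return this value.

Fix a square in $(\delta,1-\delta)^2$ of side at most $\delta$. Consecutive time slots of length $y_*$ contain two events in this square independently, with probability bounded below. Each such slot adds at least $b(\mu_1-\mu_0)$ to the statistic, so the ARL is $O(\gamma)$. By the same argument, the locations of positive events are almost surely dense in $(\delta,1-\delta)^2$ under $\P_{\tau,\Omega}$. Up to a finite set, the reported region \cite[Eq.~(15)]{zxz} contains the $\delta$-neighborhoods of all such events before $\nu$. Since $\nu\to\infty$ as $\gamma\to\infty$, we get $|\hat\Omega|\to1$, and hence $J\to|\Omega|$. \qed

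\subsection{Proof of Lemma~\ref{lem:examples}}

It suffices to treat Example~\ref{ex:hawkes}. Write $\lambda_i=\mu_i+X$ and $\bar\mu=\max_i\mu_i$. Then $|\Delta|\le|\log(\mu_1/\mu_0)|$. By Taylor's formula $\phi=F(X)$, where
\[
F(y)=(\mu_1-\mu_0)^2\int_0^1\frac{(1-v)\,\d v}{y+\mu_0+v(\mu_1-\mu_0)}
\]
is positive, decreasing, convex and Lipschitz on $[0,\infty)$. This gives (a).

For (b), define
\[
z(u,s')=\int_u^\infty e^{\epsilon(v-u)}\Big[\int_\cS\kappa(v,s,s')\,\d s+\epsilon e^{-\beta v}\Big]\d v,\qquad Z_t=\sum_{t_j\le t}z(t-t_j,s_j).
\]
The exponential bound on $\kappa$ lets us choose $\epsilon\in(0,\beta)$ with $\varrho=\sup_{s'}z(0,s')<1$. Choose $\vartheta>0$ with $e^{\vartheta\varrho}-1\le\vartheta$, and let $V=e^{\vartheta Z}$.

Put $\bar X_t=\int_\cS X(t,s)\,\d s$. Between events, $\dot Z\le-\epsilon Z-\bar X$. Jumps of $Z$ have size at most $\varrho$ and rate at most $\bar\mu+\bar X$. The drift of $V$ is therefore at most
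\[
V\{-\vartheta\epsilon Z-\vartheta\bar X+\vartheta(\bar\mu+\bar X)\}=\vartheta V(\bar\mu-\epsilon Z)\le B-V
\]
for large $B$. So $e^t(V_t-B)$ is a local supermartingale. It is bounded below on bounded intervals, hence a supermartingale, and (b) follows.

For (c) we use the cluster representation \cite{ho}. Given $\cH_t$ with $t\ge\tau$, the future is the superposition of a time-shifted copy of the process under $\P_{0,\Omega}$ and the future descendants of the events up to $t$. The expected number of these descendants is at most $Z_t/(1-\varrho)$, and each adds at most $\bar\kappa/\beta$ to $\int_t^\infty X(v,s)\,\d v$. The events up to $t$ themselves add at most $\bar\kappa Z_t/\epsilon$, since $z(u,s')\ge\epsilon e^{-\beta u}/\beta$. Fix $s$ and let $\Phi(u)=\E_{0,\Omega}\int_0^u\phi(v,s)\,\d v$. As $F$ is Lipschitz,
\begin{equation}\label{eq:couple}
\Big|\E_{\tau,\Omega}\Big[\int_t^{t+u}\phi(v,s)\,\d v\,\Big|\,\cH_t\Big]-\Phi(u)\Big|\le CZ_t .
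\end{equation}
Take $\tau=0$ and expectations. By (b), $|\Phi(t+u)-\Phi(t)-\Phi(u)|\le C$. Thus $\Phi+C$ is subadditive and $\Phi-C$ is superadditive. By Fekete's lemma, $\iota_\Omega(s)=\lim_{u\to\infty}\Phi(u)/u$ exists and $|\Phi(u)-u\,\iota_\Omega(s)|\le C$. With \eqref{eq:couple}, this gives the inequality in (c).

Finally, the expected number of events up to time $u$ is at most $\bar\mu u/(1-\varrho)$. Jensen's inequality then gives $F(\bar\kappa\bar\mu/(\beta(1-\varrho)))\le\iota_\Omega(s)\le F(0)$. Enlarging $B$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:arl}}

Let $S_t=\sum_{0\le j<t}\sum_Ae^{\ell_{j,t}(A)-\len(A)}$. Under $\P_\infty$, the sequence $S_t-t$ is a supermartingale starting at $0$. Also $S_\nu\ge e^\gamma$. If $\E_\infty\nu<\infty$, optional stopping and Fatou's lemma give $e^\gamma\le\E_\infty S_\nu\le\E_\infty\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:inexact}}

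We need three lemmas. The first controls the past, given that there has been no alarm.

\begin{lemma}\label{lem:past}
Let $R_t=\sum_{0\le j<t}\sum_Ae^{\ell_{j,t}(A)-\len(A)-(t-j)/w}$. For rule \eqref{eq:stat} and all integers $t\ge0$,
\[
\E_\infty[R_t\mid\nu>t]\le w,\qquad\E_\infty[V_t\mid\nu>t]\le C .
\]
\end{lemma}

\begin{proof}
We have $R_0=0$. If the first bound holds at $t$, then
\[
\E_\infty[R_{t+1}\mid\nu>t]\le e^{-1/w}(w+1)\le w .
\]
On $\{\nu=t+1\}$ we have $R_{t+1}\ge e^{\gamma-1}>w$. Removing this event therefore leaves the conditional mean at most $w$, which completes the induction.

Markov's inequality also gives $\P_\infty(\nu=t+1\mid\nu>t)\le we^{1-\gamma}$. So $\bar V_t=\E_\infty[V_t\mid\nu>t]$ satisfies
\[
\bar V_{t+1}\le(B+e^{-1/B}\bar V_t)/(1-we^{1-\gamma}).
\]
For large $\gamma$ the coefficient of $\bar V_t$ is at most $e^{-1/(2B)}$, and the second bound follows.
\end{proof}

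\begin{lemma}\label{lem:lr}
Let $\lambda$ be the true intensity, and let $\lambda'$ be predictable with $|\log(\lambda'/\lambda)|\le2B$. For $t\ge u$, with integrals over $(u,t]\times\cS$, put
\[
L_t=\int\log\frac{\lambda'}\lambda\,\d\mathbb N-\int(\lambda'-\lambda)\,\d x,\qquad H_t=\frac12\int(\sqrt{\lambda'}-\sqrt\lambda)^2\,\d x .
\]
Then $e^{L}$, $e^{L/2+H}$ and $e^{-L-C_0H}$ are supermartingales. For every finite stopping time $\sigma\ge u$, $\E|L_\sigma|\le2+C_0\E H_\sigma$. The same holds after conditioning on an event of $\cH_u$.
\end{lemma}

\begin{proof}
For bounded predictable $f$, the stochastic exponential $\exp\{\int f\,\d\mathbb N-\int(e^f-1)\lambda\,\d x\}$ is a nonnegative local martingale, hence a supermartingale. Take $f$ equal to $1$, $\frac12$ and $-1$ times $\log(\lambda'/\lambda)$. This gives $e^L$, $e^{L/2+H}$ and $\exp\{-L-\int(\lambda-\lambda')^2/\lambda'\}$. For the third, note that $(\lambda-\lambda')^2/\lambda'\le(1+e^B)^2(\sqrt\lambda-\sqrt{\lambda'})^2$. The moment bound follows from $|L|\le e^L+e^{-L-C_0H}+C_0H$.
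\end{proof}

Since $|\Delta|\le B$, we have the elementary comparisons
\begin{equation}\label{eq:compare}
c\phi\le(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2\le\phi\le B,\qquad\lambda_1\Delta^2\le C\phi .
\end{equation}
Lemma~\ref{lem:lr} with $\lambda'=\lambda_0$ shows that $\exp\{\ell_{\tau,t}(\Omega)-C_1(t-\tau)\}$ is a $\P_{\tau,\Omega}$-supermartingale. By the maximal inequality and the choice of $n$,
\begin{equation}\label{eq:slow}
\P_{\tau,\Omega}\Big(\sup_{t\le\tau+3n}\ell_{\tau,t}(\Omega)\ge\gamma/2\,\Big|\,\cH_\tau\Big)\le e^{-\gamma/4}.
\end{equation}

\begin{lemma}\label{lem:info}
Let $\P$ be $\P_{\tau,\Omega}$ conditioned on an event of $\cH_\tau$. Let $k\ge\tau$ be an integer with $\E V_k\le C$.
\begin{enumerate}
\item If $\sigma\ge k$ is a bounded integer stopping time and $D=\E(\sigma-k)$, then $|\E\ell_{k,\sigma}(\Omega)-I(\Omega)D|\le C\log(2+D)$.
\item For $u\ge k$, the set $U_u=\{s:\int_u^{u+n}\phi(v,s)\,\d v<n/(2B)\}$ has $\E|U_u|\le C/\gamma$.
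\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tilde\phi(v,s)=\phi(v,s)-\iota_\Omega(s)$. By \eqref{eq:compare}, $\ell_{k,t}(\Omega)-\int_{(k,t]\times\Omega}\phi$ is a square-integrable martingale. So the difference in 1) equals $\int_\Omega\E\int_k^\sigma\tilde\phi\,\d v\,\d s$. Take a constant $T\ge\sigma$ and write $\int_k^\sigma=\int_k^T-\int_\sigma^T$. Applying (c) at $k$ and at each value of $\sigma$ bounds the difference by $B(2+\E\log V_k+\E\log V_\sigma)$. By (b), $\E V_\sigma\le\E V_k+BD$. Jensen's inequality now gives 1).

For 2), use $|\tilde\phi|\le B$, then (c) and (b):
\[
\E\Big(\int_u^{u+n}\tilde\phi\,\d v\Big)^2=2\int_u^{u+n}\E\Big[\tilde\phi(v,s)\int_v^{u+n}\tilde\phi(v',s)\,\d v'\Big]\d v\le2B^2\int_u^{u+n}\E(1+\log V_v)\,\d v\le Cn .
\]
Since $\iota_\Omega\ge1/B$, Chebyshev's inequality gives $\P(s\in U_u)\le C/n$. Integrate over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
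Fix $\tau$, and put $k=\lceil\tau\rceil$ and $\P=\P_{\tau,\Omega}(\cdot\mid\nu>\tau)$. Since $\{\nu>\tau\}=\{\nu>\lfloor\tau\rfloor\}$, Lemma~\ref{lem:past} and (b) give $\E V_k\le C$. Let $A_*$ attain $\varepsilon=\varepsilon_\gamma(\Omega)$. Write $I=I(\Omega)$, so that $v_0/B\le I\le B$.

For a candidate $(j,A)$, let $\lambda'$ equal $\lambda_1$ on $(j,\infty)\times A$ and $\lambda_0$ elsewhere. Denote the processes of Lemma~\ref{lem:lr}, with $u=\tau$, by $L_t(j,A)$ and $H_t(j,A)$. For $t\ge k$, the definitions and \eqref{eq:compare} give
\begin{align}
\ell_{j,t}(A)&=\ell_{j,\tau}(A)+\ell_{\tau,t}(\Omega)+L_t(j,A),\label{eq:split}\\
H_t(j,A)&\ge c\int_{((j\vee\tau,t]\times A)\sd((\tau,t]\times\Omega)}\phi\,\d x,\label{eq:Hlow}\\
H_t(k,A_*)&\le C+C\varepsilon(t-k).\label{eq:Hup}
\end{align}

\emph{Step 1: Delay.}
For an integer $T>k$, let $\sigma=\nu\wedge T$ and $D=\E(\sigma-k)$. We have $\E\ell_{\tau,k}(\Omega)\ge0$. So \eqref{eq:split}, \eqref{eq:Hup} and Lemmas~\ref{lem:lr} and~\ref{lem:info} give
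\[
\E\ell_{k,\sigma}(A_*)\ge(I-C\varepsilon)D-C\log(2+D).
\]
For an upper bound, cut $(k,\sigma-1]$ into at most $1+(\sigma-k)/w$ blocks with integer endpoints and length at most $w$. Each block ends before the alarm, so it contributes less than $\gamma+2\len(A_*)\le\gamma(1+2\varepsilon)$.

It remains to bound the last increment. Let $\zeta_t=\ell_{t-1,t}(A_*)$ for $t>k$. By \eqref{eq:split}, Cauchy--Schwarz and Lemma~\ref{lem:lr}, $\E[e^{\zeta_t/2}\mid\cH_{t-1}]\le e^{C_1/2}$. The last increment is at most $2\log(1+\sum_{t=k+1}^\sigma e^{\zeta_t/2})$, whose mean is at most $2\log(1+CD)$. As $\gamma/w\le\varepsilon$, we obtain
\[
(I-C\varepsilon)D\le\gamma(1+2\varepsilon)+C\log(2+D).
\]
When $C\varepsilon\le I/2$, this first gives $D\le C\gamma$. Substituting back and using $\log\gamma\le\gamma\varepsilon$ gives $D\le\gamma/I+C\gamma\varepsilon$. Letting $T\to\infty$ proves the delay bound.

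\emph{Step 2: A mixture supermartingale.}
For $t\ge\tau$ define
\[
\Xi_t=\sum_{j=(k-w)^+}^{k+w}\sum_A\exp\Big\{-\len(A)+\tfrac12\ell_{j,\tau}(A)+\tfrac12L_t(j,A)+H_t(j,A)\Big\}.
\]
To bound $\E\Xi_\tau$, use $e^{y/2}\le1+e^y$. For $j\ge\lfloor\tau\rfloor$ we have $\E e^{\ell_{j,\tau}(A)}\le1$. The terms $\E e^{\ell_{j,\tau}(A)-\len(A)}$ with $j<\lfloor\tau\rfloor$ sum to at most $e\,\E R_{\lfloor\tau\rfloor}\le ew$, by Lemma~\ref{lem:past}. Lemma~\ref{lem:lr} therefore gives $\E\Xi_\nu\le\E\Xi_\tau\le Cw$.

On $\{\nu\le k+w\}$ the pair $(\hat\tau,\hat\Omega)$ occurs in the sum. With $\hat H=H_\nu(\hat\tau,\hat\Omega)$, identity \eqref{eq:split} yields
\begin{equation}\label{eq:key}
\log\Xi_\nu\ge\tfrac12W_\nu-\tfrac12\ell_{\tau,\nu}(\Omega)+\hat H .
\end{equation}

\emph{Step 3: Early and late alarms.}
If $\nu<k+2n$, then \eqref{eq:key} and $W_\nu\ge\gamma$ force $\Xi_\nu\ge e^{\gamma/4}$ or $\ell_{\tau,\nu}(\Omega)\ge\gamma/2$. Markov's inequality, \eqref{eq:slow} and Step~1 give
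\begin{equation}\label{eq:tails}
\P(\nu<k+2n)\le Cwe^{-\gamma/4},\qquad\P(\nu>k+w)\le C/\gamma .
\end{equation}
Hence the event $E=\{k+2n\le\nu\le k+w\}$ has $\P(E^c)\le C/\gamma$.

\emph{Step 4: Localization.}
On $E$, the pair $(k,A_*)$ competes in \eqref{eq:stat} at time $\nu$. Thus $W_\nu\ge\ell_{\tau,\nu}(\Omega)+L_\nu(k,A_*)-2\gamma\varepsilon$, and \eqref{eq:key} gives
\[
\hat H\le\log(1+\Xi_\nu)+\tfrac12|L_\nu(k,A_*)|+\gamma\varepsilon .
\]
By Jensen's inequality, Lemma~\ref{lem:lr}, \eqref{eq:Hup} and Step~1, $\E[\hat H;E]\le C\gamma\varepsilon$.

Let $U=U_k\cup U_{k+n}$, and work on $E$. If $\hat\tau\le k+n$, the domain in \eqref{eq:Hlow} contains $(k+n,k+2n]\times(\hat\Omega\sd\Omega)$. Otherwise it contains $(k,k+n]\times\Omega$. In both cases
\[
\hat H\ge cn\big(\min\{|\hat\Omega\sd\Omega|,|\Omega|\}-|U|\big).
\]
By \eqref{eq:jac} and Lemma~\ref{lem:info},
\[
\E[1-J(\hat\Omega,\Omega)]\le C\,\E[\hat H;E]/n+C\,\E|U|+\P(E^c)\le C\varepsilon .\qedhere
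\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inexact}]
Let all sums over $A$ run over pairs $(A,g)$. The exponentiated statistics are still $\P_\infty$-supermartingales, so Lemmas~\ref{lem:arl} and~\ref{lem:past} hold. Beyond these, the proof of Theorem~\ref{thm:main} uses the candidate intensities only through Lemma~\ref{lem:lr} and \eqref{eq:split}--\eqref{eq:Hup}.

Lemma~\ref{lem:lr} applies because $|\log(\lambda^{(g)}/\lambda_i)|\le2B$ for $i=0,1$, and \eqref{eq:split} is unchanged. Inequality \eqref{eq:Hlow} follows from \eqref{eq:compare} and the assumed separation from $\lambda_0$. For \eqref{eq:Hup}, pair $A_*$ with the accurate model. After time $k$, $(\sqrt{\lambda'}-\sqrt\lambda)^2$ is at most $z$ on $A_*\cap\Omega$ and at most $2z+2B$ on $A_*\sd\Omega$. This gives \eqref{eq:Hup} with the enlarged index.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates} and the Entropy Claims}\label{app:geometry}

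Finite unions of dyadic squares approximate every measurable set in area, so $\varepsilon_\gamma(\Omega)\to0$. This proves the first claim.

\emph{Approximation in $\mathcal M$.}
A dyadic square of side $h$ that meets both $\Omega$ and $\Omega^c$ lies in $(\Omega\oplus\mathcal B_h)\setminus(\Omega\ominus\mathcal B_h)$. There are thus at most $\Lambda/h$ such squares. Splitting exactly these, down to depth $j$, gives a set $A$ with
\begin{equation}\label{eq:apM}
|A\sd\Omega|\le\Lambda2^{-j},\qquad\len(A)\le C2^j .
\end{equation}
Taking $j=j_\gamma$ gives $\varepsilon_\gamma(\Omega)\le C\gamma^{-1/2}$.

\emph{Approximation in $\mathcal P_a$.}
Let $A_i$ be the union of the dyadic squares $Q$ of side $h=2^{-i}$ in which $\Omega$ occupies more than half the area. Since $\min(p,1-p)\le2p(1-p)$,
\[
|A_i\sd\Omega|\le h^{-2}\sum_Q\iint_{Q\times Q}|1_\Omega(s)-1_\Omega(s')|\,\d s\,\d s'\le h^{-2}\int_{\|y\|_\infty\le h}|\Omega\sd(\Omega+y)|\,\d y\le4\Lambda h^a .
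\]
So $A_i\sd A_{i-1}$ consists of at most $12\Lambda2^{(2-a)i}$ squares of depth $i$. Split the strict ancestors of all these squares for $1\le i\le j$. The indicator of $A_j$ is constant on each leaf of the resulting tree, so
\begin{equation}\label{eq:apP}
|A_j\sd\Omega|\le4\Lambda2^{-aj},\qquad\len(A_j)\le Cj2^{(2-a)j}.
\end{equation}
Taking $4^{-j}\asymp\log\gamma/\gamma$ gives $\varepsilon_\gamma(\Omega)\le C(\log\gamma/\gamma)^{a/2}$. Corollary~\ref{cor:rates} now follows from Theorem~\ref{thm:main}.

\emph{Entropy.}
At most $e^x$ quadtree sets, of any depth, have code length at most $x$. So \eqref{eq:apM} and \eqref{eq:apP} give the upper bounds on $\log M(\epsilon)$. For the lower bounds, let $\Omega_0=[0,1)\times[0,\frac12)$, and let $h$ be a small power of $2$.

For $\mathcal M$, attach to $\Omega_0$ any subset of the $1/h$ dyadic squares of side $h$ just above its top edge. For $\delta>h$, the boundary layer lies in a strip of area $3\delta$. For $\delta\le h$, the set $\Omega_0$ contributes at most $2\delta$ to the layer and each square at most $12h\delta$. All these sets therefore lie in $\mathcal M$. The Varshamov--Gilbert bound gives $e^{1/(8h)}$ of them that differ pairwise in at least $1/(4h)$ squares. Hence $\log M(h/4)\ge1/(8h)$.

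For $\mathcal P_a$, a square $Q$ of side $h$ has
\[
|Q\sd(Q+y)|\le\min\{4h\|y\|_\infty,2h^2\}\le4h^{2-a}\|y\|_\infty^a ,
\]
and $|\Omega_0\sd(\Omega_0+y)|\le3\|y\|_\infty^a$. Consequently,
\begin{equation}\label{eq:dust}
\text{the union of $\Omega_0$ and at most $h^{a-2}$ dyadic squares of side $h$ belongs to $\mathcal P_a$.}
\end{equation}
From the squares in the upper half of $\cS$, form $N=\lfloor h^{a-2}\rfloor$ disjoint groups of equal size $b\asymp h^{-a}$. Add one square from each group to $\Omega_0$. A Hamming ball of radius $N/2$ contains at most $2^Nb^{N/2}$ of the $b^N$ choices. Greedy selection thus gives $(b/4)^{N/2}$ choices that differ pairwise in more than $N/2$ groups. Hence $\log M(Nh^2)\ge ch^{a-2}\log(1/h)$, where $Nh^2\asymp h^a$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Write $r=r_\gamma$. For fixed $b>0$ and large $\gamma$, we have $\log M(br)\asymp b^{-\rho}\gamma r$, with constants independent of $b$. Also $\gamma r/\log\gamma\to\infty$.

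A largest $r$-separated subset of $\mathcal C$ is an $r$-net. Taking it as the dictionary, with $\len\equiv\log M(r)$, proves part~1).

For the converses we use Fano's inequality. If an index uniform on $N$ values can be decoded with error probability $p$, then its mutual information with the data satisfies $\mathrm{MI}\ge(1-p)\log N-\log2$. The next lemma selects a change time as in \cite{lai}, while also controlling $V$.

\begin{lemma}\label{lem:select}
If $\nu\ge1$ is an integer stopping time with $\E_\infty\nu\ge e^\gamma$, there is an integer $\tau$ with $\P_\infty(\nu>\tau)>0$ and
\[
\E_\infty[V_\tau\mid\nu>\tau]\le C,\qquad\P_\infty(\nu\le\tau+w\mid\nu>\tau)\le Cwe^{-\gamma}.
\]
\end{lemma}

\begin{proof}
For integers $t\ge0$, let $p_t=\P_\infty(\nu>t)$, $y_t=\E_\infty[V_t;\nu>t]$ and $b_t=\P_\infty(t<\nu\le t+w)$. Choose $T$ with $\Sigma=\sum_{t<T}p_t\ge e^\gamma/2$. By (b), $y_{t+1}\le Bp_t+e^{-1/B}y_t$, so $\sum_{t<T}y_t\le C\Sigma$. Also $\sum_tb_t\le w$. Therefore $\sum_{t<T}(y_t+e^\gamma b_t/w)\le C\Sigma$. Some $\tau$ with $p_\tau>0$ then has $y_\tau+e^\gamma b_\tau/w\le Cp_\tau$.
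\end{proof}

\begin{proof}[Proof of part 2)]
Replace $\nu$ by $\lceil\nu\rceil$. For integer $\tau$ this preserves $\{\nu>\tau\}$ and adds at most one to the delay. Take $\tau$ from Lemma~\ref{lem:select}, and let $\sigma=\nu\wedge(\tau+w)$.

Given regions $\Omega_1,\dots,\Omega_N$, put $P_i=\P_{\tau,\Omega_i}(\cdot\mid\nu>\tau)$ and $P_0=\P_\infty(\cdot\mid\nu>\tau)$. Let $D_i$ be the mean of $\nu-\tau$ under $P_i$. We may assume $D_i\le\gamma/I(\Omega_i)+\gamma$ for all $i$, since otherwise the claims hold. The mixture $\bar P=N^{-1}\sum_{i=1}^NP_i$ then has $\bar P(\nu\le\tau+w)\ge1-C/\gamma$.

All divergences below are taken on $\cH_\sigma$. Data processing for the event $\{\nu\le\tau+w\}$ gives
\[
\KL(\bar P\|P_0)\ge(1-C/\gamma)(\gamma-\log(Cw))-\log2\ge\gamma-C\log\gamma .
\]
Lemma~\ref{lem:info} gives $\KL(P_i\|P_0)\le I(\Omega_i)D_i+C\log\gamma$. Since $N^{-1}\sum_i\KL(P_i\|P_0)=\mathrm{MI}+\KL(\bar P\|P_0)$, we conclude that
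\begin{equation}\label{eq:mi}
\max_iI(\Omega_i)D_i\ge\gamma+\mathrm{MI}-C\log\gamma .
\end{equation}
The case $N=1$ is the pointwise bound.

Now let the regions be $r$-separated members of $\mathcal C$. On $\{\nu>\tau+n\}$, decode the index by maximizing $\ell_{\tau,\tau+n}(\Omega_l)$ over $l$; otherwise output $1$. This decoder is $\cH_\sigma$-measurable. We bound its error under $P_i$ in three parts.

First, a change of measure and \eqref{eq:slow} give
\[
P_i(\nu\le\tau+n)\le e^{\gamma/2}P_0(\nu\le\tau+w)+e^{-\gamma/4}=o(1).
\]
Second, Lemma~\ref{lem:info} gives $P_i(|U_\tau|>r/2)\le C/(\gamma r)=o(1)$. Third, when $|U_\tau|\le r/2$, inequality \eqref{eq:Hlow} with true region $\Omega_i$ gives $H_{\tau+n}(\tau,\Omega_l)\ge c_2\gamma r$ for all $l\ne i$, where $c_2>0$. Choosing $l$ requires $L_{\tau+n}(\tau,\Omega_l)\ge0$. By Markov's inequality for $e^{L/2+H}$, these two events occur together with probability at most $e^{-c_2\gamma r}$.

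The error probability is thus at most $o(1)+Ne^{-c_2\gamma r}$. Take $N=\min\{M(r),\lfloor e^{c_2\gamma r/2}\rfloor\}$. Fano's inequality gives $\mathrm{MI}\ge c\gamma r$, and \eqref{eq:mi} finishes the proof.
\end{proof}

\begin{proof}[Proof of part 3)]
Let $P_\Omega$ be the restriction of $\P_{0,\Omega}$ to $\cH_\nu$. For $\Omega,\Omega'\in\mathcal C$, the time $\nu$ is finite under both laws. Lemma~\ref{lem:lr} therefore gives
\[
\KL(P_\Omega\|P_{\Omega'})\le2+CK\gamma|\Omega\sd\Omega'| .
\]
Let $\bar Q$ be the uniform mixture of the $P_{\Omega'}$ over the $r$-net from part~1). For any prior on $\mathcal C$,
\[
\mathrm{MI}\le\sup_{\Omega\in\mathcal C}\KL(P_\Omega\|\bar Q)\le\log M(r)+2+CK\gamma r\le C_K\gamma r .
\]
Take the uniform prior on a largest $br$-separated set, with $b$ so small that $\log M(br)\ge2(C_K\gamma r+\log2)$. By Fano's inequality, the member nearest to $\hat\Omega$ is wrong with probability at least $1/2$. When it is wrong, $|\hat\Omega\sd\Omega|\ge br/2$. By \eqref{eq:jac}, $\sup_{\mathcal C}\ELE\ge br/4$.
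\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

Write $r=r_\gamma$. By Appendix~\ref{app:geometry}, $\varepsilon_\gamma(\Omega)\le Cr$ on $\mathcal P_a$.

\begin{proof}[Proof of the upper bound]
Keep $n$ as above. Set $\theta^{-2}=c_3m$, with $c_3\le1/12$ so small that $\theta^{-2}\le n/4$ for all $m\le\gamma$. Set $\eta=C_2(\theta+r)$, with $C_2$ a large constant. Then $\theta,\eta\le1$ for large $\gamma$. Since $\nu\ge\nu_1$, the ARL is at least $e^\gamma$.

Fix $\tau$ and $\Omega\in\mathcal P_a$, and let $k=\lceil\tau\rceil$. All probabilities are conditional on $\cH_\tau$, on the event $\{\nu>\tau\}$. Consider a round with candidate $G$, and put $d=|G\sd\Omega|$. At any of its steps $t>k$, given $\cH_{t-1}$, the variable $(\mu_1-\mu_0)(\xi_t-d)$ is a difference of independent centered Poisson variables with bounded parameters. Hence
\begin{equation}\label{eq:xi}
\E[\xi_t\mid\cH_{t-1}]=d,\qquad\E[(\xi_t-\eta)^2\mid\cH_{t-1}]\le C_3,\qquad\E[e^{-\theta(\xi_t-d)}\mid\cH_{t-1}]\le e^{C_3\theta^2},
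\end{equation}
where $C_3$ depends only on $\mu_0,\mu_1$. We require $C_2\ge2C_3$. Call a candidate \emph{good} if $d\le\eta/2$. Call a round \emph{clean} if it starts at or after $k+n$.

\emph{Step 1: Post-change windows give good candidates.}
Fix an integer $u\ge k+n$ and condition on $\cH_{u-n}$. Put
\[
L(A)=\ell_{u-n,u}(A)-\ell_{u-n,u}(\Omega),\qquad H(A)=\tfrac n2(\sqrt{\mu_1}-\sqrt{\mu_0})^2|A\sd\Omega| ,
\]
and let $A_*$ attain $\varepsilon_\gamma(\Omega)$. By the definition of $G_u$,
\[
H(G_u)\le\log\sum_Ae^{-\len(A)+L(A)/2+H(A)}+\len(A_*)-\tfrac12L(A_*).
\]
By Lemma~\ref{lem:lr}, both the sum and $e^{-L(A_*)-C_0H(A_*)}$ have mean at most one. With probability at least $1-2\gamma^{-3}$ both are at most $\gamma^3$, and then $H(G_u)\le C\gamma r$. For $C_2$ large, $G_u$ is therefore good with probability at least $1-2\gamma^{-3}$.

\emph{Step 2: A clean round with a good candidate is short.}
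Condition on the history at the start of such a round, and let $T\le n$ be its number of steps. Sums below run over these steps. The stopping probability is at most one, so $\E\sum e^{-Y_{t-1}}\le\theta^{-2}$. By \eqref{eq:xi},
\[
\E[Y_t^2\mid\cH_{t-1}]\le Y_{t-1}^2-\theta\eta Y_{t-1}+C_3\theta^2 ,
\]
where we let the recursion for $Y$ continue even if the rule stops. Since $Y$ starts at $0$, summing gives $\E\sum Y_{t-1}\le(C_3\theta/\eta)\E T\le\frac12\E T$. The inequality $1\le e^{-y}+y$ now yields $\E T\le2\theta^{-2}$. In particular, the round ends without stopping with probability at most $2\theta^{-2}/n\le1/2$.

\emph{Step 3: Delay.}
Let $\nu'$ be the alarm time of \eqref{eq:stat} with start times restricted to $j\ge k$. Then $\nu_1\le\nu'$. Moreover, $\nu'-k$ is independent of $\cH_k$ and is distributed as $\nu_1$ under $\P_{0,\Omega}$. Put $\sigma=\max\{\nu',k+2n\}$. Theorem~\ref{thm:main} and \eqref{eq:tails} give
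\[
\E(\sigma-\tau)\le\gamma/I(\Omega)+C\gamma r .
\]
Every step after $\sigma$ belongs to a clean round. So $\nu-\sigma$ is at most the total length of the clean rounds.

Let $\pi_i$ be the probability that an $i$th clean round is run. Let $b_i$ be the probability that it is run with a candidate that is not good. The first clean round, if run, starts in $[k+n,\sigma]$. By \eqref{eq:tails}, Step~1 and a union bound over start times up to $k+w$,
\[
b_1\le C/\gamma+2w\gamma^{-3}\le C/\gamma .
\]
Step~1, applied at the start of the $i$th clean round, gives $b_{i+1}\le2\gamma^{-3}\pi_i$. Step~2 gives $\pi_{i+1}\le b_i+\pi_i/2$. Summing these inequalities over finite ranges shows that $\sum\pi_i\le3$ and $\sum b_i\le C/\gamma$.

The clean rounds thus have expected total length at most $6\theta^{-2}+Cn/\gamma\le m/2+C$. Hence $\overline\EDD(\Omega)\le\gamma/I(\Omega)+m$, provided $m\ge C\gamma r$ with $C$ large.

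\emph{Step 4: Localization.}
A stop at time $k>\tau$ has probability at most $\theta^2$. Reports with $d\le4\eta$ contribute at most $4\eta$ to $\E|\hat\Omega\sd\Omega|$.

Now take any round, clean or not, that has a step after $k$ and has $d>4\eta$. Let $u'$ be the later of its start and $k$. Both properties are determined by $\cH_{u'}$, on which we condition. Since $e^{-Y_t}\le e^{-Y_{t-1}}e^{-\theta(\xi_t-\eta)}$ and $\eta+C_3\theta\le d/2$, \eqref{eq:xi} gives
\[
\E[e^{-Y_{u'+i}}\mid\cH_{u'}]\le e^{-i\theta d/2}.
\]
The round therefore stops after $u'$ with probability at most $\theta^2/(1-e^{-\theta d/2})\le4\theta/d$. Its contribution to the expected error is at most $4\theta$, whatever the value of $d$.

At most $2+(\nu-k)/n$ rounds have a step after $k$, and this number has bounded mean by Step~3. So $\E|\hat\Omega\sd\Omega|\le\theta^2+4\eta+C\theta$. By \eqref{eq:jac}, $\overline\ELE(\Omega)\le C(r+m^{-1/2})$.
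\end{proof}

\begin{proof}[Proof of the lower bound]
Take any feasible rule. Part~3) of Theorem~\ref{thm:minimax} gives the lower bound $cr$, so it remains to prove $cm^{-1/2}$. We first find histories after which the rule must stop within $O(m)$ time units. We then change the region by an amount that cannot be detected in that time.

\emph{Step 1: Histories close to an alarm.}
Let $\Omega_0=[0,1)\times[0,\frac12)$ and $I=I(\Omega_0)$. Replace $\nu$ by $\lceil\nu\rceil$ as before, take $\tau$ from Lemma~\ref{lem:select}, and let $\P=\P_{\tau,\Omega_0}(\cdot\mid\nu>\tau)$. Put $t_1=\tau+\lfloor(\gamma/I-m)^+\rfloor$. Feasibility gives $\E(\nu-t_1)\le2m+2$.

For $0\le i<t_1-\tau$, the variable $\ell_{\tau,t_1-i}(\Omega_0)$ has mean at most $\gamma-I(m+i)$ and variance at most $C\gamma$. Split according to whether it exceeds $\gamma-I(m+i)/2$. Chebyshev's inequality, a change of measure and Lemma~\ref{lem:select} give
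\[
\P(\nu\le t_1-i)\le\frac{C\gamma}{(m+i)^2}+Cwe^{-I(m+i)/2}.
\]
For $i\ge t_1-\tau$ this probability is zero. Since $m^2\ge\gamma\log\gamma$, we get $\P(\nu\le t_1)=o(1)$, and summing over $i$ gives $\E(t_1-\nu)^+=o(m)$. Therefore $\E[\nu-t_1\mid\nu>t_1]\le3m$.

For $\Omega\in\mathcal P_a$, let $Q_\Omega$ have density proportional to $1\{\nu>t_1\}\exp\ell_{\tau,t_1}(\Omega_0)$ with respect to $\P_{t_1,\Omega}$. This density is $\cH_{t_1}$-measurable and does not depend on $\Omega$. By the definition of $\overline\ELE$ and \eqref{eq:jac},
\begin{equation}\label{eq:tilt}
\E_{Q_\Omega}|\hat\Omega\sd\Omega|\le\overline\ELE(\Omega).
\end{equation}
Moreover $Q_{\Omega_0}=\P(\cdot\mid\nu>t_1)$, so $Q_{\Omega_0}(\nu\le t_1+12m)\ge3/4$.

\emph{Step 2: An undetectable perturbation.}
Let $\omega=12m(\mu_1-\mu_0)^2/\mu_0$, and let $h$ be the largest power of $2$ with $\omega h^2\le1/10$. Then $h\asymp m^{-1/2}$. The upper half of $\cS$ has $1/h$ columns, each of $1/(2h)$ squares of side $h$. Form $\Omega$ by adding to $\Omega_0$ one square from each column, chosen uniformly and independently. By \eqref{eq:dust}, $\Omega\in\mathcal P_a$, and $|\Omega\sd\Omega_0|=h$.

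Let $\bar Q$ be the average of $Q_\Omega$, and let $\Omega'$ be an independent copy of $\Omega$. On $\cH_{t_1+12m}$, the Poisson likelihood formula gives
\[
1+\chi^2(\bar Q\|Q_{\Omega_0})=\E\,e^{\omega|(\Omega\cap\Omega')\setminus\Omega_0|}=\big(1+2h(e^{\omega h^2}-1)\big)^{1/h}\le\exp\{2(e^{0.1}-1)\}<\tfrac54 .
\]
The total variation distance on this $\sigma$-field is thus at most $1/4$.

Let $F=\{\nu\le t_1+12m,\ |\hat\Omega\sd\Omega_0|<h/2\}$. If $Q_{\Omega_0}(F)<1/2$, then under $Q_{\Omega_0}$ the error is at least $h/2$ with probability at least $1/4$. Otherwise $\bar Q(F)\ge1/4$, so $Q_\Omega(F)\ge1/4$ for some $\Omega$ in the mixture, and $|\hat\Omega\sd\Omega|\ge h/2$ on $F$. In both cases \eqref{eq:tilt} gives $\sup_{\mathcal P_a}\overline\ELE\ge h/8\ge cm^{-1/2}$.
\end{proof}

\end{document}
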